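# Gossip Averaging Without Poisson Clocks: Which Renewal Clocks Obey the Spectral Bound

Claude

*Autonomous unpublished manuscript*

**Abstract—** Boyd, Ghosh, Prabhakar and Shah showed that, on a large network with spectral gap $\gamma$, randomized gossip averages to accuracy $\epsilon$ in time between $0.5$ and $3$ times $\gamma^{-1}\log\epsilon^{-1}$. Their theorem requires Poisson clocks. We consider independent renewal clocks with an arbitrary inter-tick law $F$ of mean one, started from worst-case ages.

We prove that the bound $O(\gamma^{-1}\log\epsilon^{-1})$ holds on all networks if and only if $F$ is spread out and has bounded mean residual life. The constant depends on $F$ alone. For every other law, the averaging time is unbounded on networks with $\gamma\ge 1/2$.

For the laws that satisfy the two conditions, we also prove the lower bound $(0.5\gamma^{-1}-O_F(1))\log(1/(2\epsilon))$. The constant $0.5$, which is loose for Poisson clocks, is optimal over this class.

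## I. INTRODUCTION

In a gossip algorithm, each node of a network wakes up from time to time, calls a random neighbor, and averages its value with that neighbor's. The standard analysis [BGPS05] assumes that the waiting times between wake-ups are exponential. Successive updates are then independent, and the expected effect of one update controls the whole run.

Many timers are not memoryless. A sensor may sleep for a fixed period plus a small random jitter, or wake up when a task finishes. The next node to act then depends on the past, and so it is correlated with the current values. Calls may tend to occur just when the two parties already agree.

This paper determines which renewal clocks preserve the spectral bound on every network. Strictly periodic clocks do not, even on a star. Any amount of uniform jitter restores the bound, with a constant that is independent of the size and the degrees of the network. Memory can also speed up averaging, and we find the exact limit of this gain for networks with small spectral gap.

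### A. Problem Formulation and Definitions

There are $n\ge2$ nodes, with values $x(t)\in\mathbb R^n$ and average $x_{\rm ave}$. The error is $y(t)=x(t)-x_{\rm ave}\mathbf 1$. Norms are Euclidean, and time is absolute time rather than a count of ticks.

- **Time model.** Let $X>0$ have law $F$ and mean 1, and put $\bar F(a)=\Pr(X>a)$. An *age* is a number $a\ge0$ with $\bar F(a)>0$. A clock of age $a$ first ticks at a time $R_a$, distributed as $X-a$ given $X>a$. Its later inter-tick times are independent with law $F$. The nodes have independent clocks, and $A(t)$ is the vector of their ages (times since the last tick) at time $t$. Simultaneous ticks are processed in order of node index.

- **Algorithm.** Let $P$ be a stochastic matrix such that the pairs with $P_{ij}+P_{ji}>0$ form a connected graph. At each of its ticks, node $i$ independently calls $j$ with probability $P_{ij}$. Then $x$ is replaced by $(I-Q_{ij})x$, where
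$$Q_{ij}=\tfrac12(e_i-e_j)(e_i-e_j)^T .$$
A call with $j=i$ does nothing. Since $Q_{ij}$ is an orthogonal projection, a call reduces $\|y\|^2$ by exactly $\|Q_{ij}y\|^2$.

- **Spectral gap.** Put $L_i=\sum_jP_{ij}Q_{ij}$ and $L=\sum_iL_i$, so that $0\preceq L_i\preceq I$. Let $\gamma$ be the smallest eigenvalue of $L$ on $\mathbf 1^\perp$. Since $\operatorname{tr}L\le n$, we have $0<\gamma\le2$.

The pair $(x(t),A(t))$ is a Markov process, and we take the worst case over its initial state.

**Definition 1:** For $0<\epsilon<1$, the $\epsilon$-averaging time is
$$T_F(\epsilon,P)=\sup_{x(0)\neq0,\;A(0)}\ \inf\big\{t\ge0:\ \Pr\big(\|y(t)\|\ge\epsilon\|x(0)\|\big)\le\epsilon\big\}.$$

For exponential $F$ the ages are irrelevant, and this is the definition of [BGPS05] in absolute time.

**Definition 2:** The law $F$ is *regular* if both of the following hold.

1. It is *spread out*: some convolution power $F^{*k}$ has a nonzero absolutely continuous part.
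2. It has *bounded mean residual life*: $\sup_aE R_a<\infty$.

Examples are the gamma laws and all laws with bounded support and a density.

Let $U_a(S)$ be the expected number of ticks in $S\subset(0,\infty)$ of a clock of age $a$. For Poisson clocks, $U_a$ is Lebesgue measure, written $\mathrm{Leb}$. The following lemma replaces that identity.

**Lemma 1:** If $F$ is regular, there are finite constants $\tau\ge0$, $\alpha>0$ and $\kappa\ge0$ such that, for every age $a$,
$$U_a\ge\tfrac14\,\mathrm{Leb}\quad\text{on }[\tau,\infty),\tag{1}$$
$$\int_0^\infty e^{\alpha s}\,|U_a-\mathrm{Leb}|(ds)\le\kappa.\tag{2}$$

*Proof:* Let $\rho=\sup_aER_a$. By Markov's inequality, $\Pr(R_a>2\rho)\le1/2$ for every age. Iterating gives $\Pr(R_a>2\rho k)\le2^{-k}$. In particular, $F$ has an exponential moment.

We use Stone's decomposition ([Sto66]; [Asm03, Theorem VII.2.10]). It applies to a spread-out law of mean 1 with an exponential moment, and states that $U=\sum_{k\ge0}F^{*k}$ is a sum of two nonnegative measures. For some $\delta>0$, the first has a bounded density $1+O(e^{-\delta s})$. The second is finite and gives mass $O(e^{-\delta s})$ to $[s,\infty)$.

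Hence $U\ge\frac12\mathrm{Leb}$ on some half-line $[t_0,\infty)$, and $\kappa_0=\int e^{\alpha s}|U-\mathrm{Leb}|(ds)$ is finite for small $\alpha>0$. The measure $U_a$ is the convolution of $U$ with the law of $R_a$. This gives (1) with $\tau=t_0+2\rho$. It also bounds the integral in (2) by $E[e^{\alpha R_a}(\kappa_0+R_a)]$, which is bounded in $a$ when $\alpha$ is small. ∎

A clock whose initial age has density $\bar F$ is called *stationary*. We use three standard facts about such a clock. Its age has density $\bar F$ at all times. Its mean tick measure is $\mathrm{Leb}$. The law of its ticks in $(0,t)$ is invariant under $s\mapsto t-s$. By the second fact, it almost surely never ticks together with a clock independent of it.

### B. Previous Results

Let $W=I-L/n$, so that $\lambda_2(W)=1-\gamma/n$. Our starting point is the following.

**Theorem 1** ([BGPS05, Theorem 3]): For Poisson clocks, the $\epsilon$-averaging time, counted in ticks, lies between
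$$\frac{0.5\log\epsilon^{-1}}{\log\lambda_2(W)^{-1}}\qquad\text{and}\qquad\frac{3\log\epsilon^{-1}}{\log\lambda_2(W)^{-1}}.$$

There are $n$ ticks per unit time on average. For large $n$, the bounds in absolute time are therefore $0.5$ and $3$ times $\gamma^{-1}\log\epsilon^{-1}$.

Later work gives finer information while keeping the updates independent. General graphs are treated in [AL12] and [MSW22]. Sharp results are known for complete graphs [CDSZ22], finite-dimensional geometries [QS23] and random regular graphs [CQS26].

For dependent updates, [TJ10] characterizes almost sure consensus under stationary ergodic schedules. For arbitrary schedules that connect the network in each round, [NOOT09] gives a bound of $O(n^2\log\epsilon^{-1})$ rounds, which does not involve the spectral gap. The effect of non-exponential waiting times on the relaxation of a diffusion on a network is studied in [DLR15].

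The closest work is that of Even, Hendrikx and Massoulié [EHM20]. They analyze gossip under a particular non-Poisson schedule, a loss network. Their upper bound uses the gap of a Laplacian reweighted by local effective delays. We know of no earlier characterization of the clocks for which the spectral bound holds, and no earlier analogue of the lower bound in Theorem 1 for general renewal clocks.

### C. Our Results

The main result extends both bounds of Theorem 1 to all regular clocks.

**Theorem 2:** Let $F$ be regular. There are constants $B_F$ and $C_F$, depending only on $F$, such that for every $n$, every $P$ and every $\epsilon\le1/2$,
$$T_F(\epsilon,P)\le\frac{C_F}{\gamma}\log\frac1\epsilon,\tag{3}$$
$$T_F(\epsilon,P)\ge\Big(\frac{0.5}{\gamma}-B_F\Big)\log\frac1{2\epsilon}.\tag{4}$$
For Poisson clocks one can take $C_F=3$ and $B_F=0$.

The hypothesis of the upper bound cannot be weakened.

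**Theorem 3:** If $F$ is not regular, then for every $\epsilon\in(0,1)$,
$$\sup\{T_F(\epsilon,P):\ n\ge2,\ \gamma\ge1/2\}=\infty .$$
Thus (3) holds with a finite constant if and only if $F$ is regular.

The constant $0.5$ in the lower bound cannot be increased.

**Theorem 4:** Let $P$ be the path algorithm, with $P_{j,j+1}=1$ for $j<n$ and $P_{nn}=1$. For every $\epsilon\in(0,1)$ and $\eta>0$ there is $\sigma>0$ such that, if $F$ is uniform on $[1-\sigma,1+\sigma]$ and $n$ is large enough,
$$T_F(\epsilon,P)\le\frac{0.5+\eta}{\gamma}\log\frac1\epsilon .$$

On the path, $\gamma\to0$ as $n\to\infty$. Taking $\epsilon$ and $\eta$ small shows that no larger constant works in (4) for all regular laws, whatever the choice of $B_F$.

We have not optimized $C_F$. The bound (4) is empty when $\gamma\ge0.5/B_F$, and some restriction of this kind is needed: two nodes with bounded inter-tick times can reach exact consensus in bounded time. For accuracies polynomial in $1/n$, Section IV shows that (3) has the right order on every large network.

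Theorem 2 is proved in Section II, and Theorems 3 and 4 in Section III.

## II. PROOF OF THEOREM 2

### A. Upper Bound

The error is correlated with the clock of node $i$. We compare it with the error of a run in which $i$ places no calls, which is independent of that clock. The distance between the two runs is controlled by the progress made at the omitted calls. Leave-one-out comparisons of this kind come from algorithmic stability [BE02], [HRS16], and have been applied to projections sampled without replacement in [ELS+25].

Put $b=\tau+1$ and $\mu=E(1+N_0)^3$, where $N_0$ counts the ticks in $(0,b]$ of a clock of age 0. Renewal counts have all moments, so $\mu<\infty$.

**Lemma 2:** For every initial state,
$$E\|y(b)\|^2\le\Big(1+\frac{\gamma}{20\mu}\Big)^{-1}\|y(0)\|^2 .$$

*Proof:* Fix a node $i$. Let $s_1<\dots<s_N$ be its ticks in $(0,b]$, and let $Q_1,\dots,Q_N$ be the projections it chooses. Write $y(s-)$ for the state that a call by $i$ at time $s$ would find. Define
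$$d_k=\|Q_ky(s_k-)\|,\qquad \Sigma_k=d_1+\dots+d_k,\qquad D_i=E\sum_{k\le N}d_k^2,$$
with $\Sigma_0=0$. Adding the decrements of $\|y\|^2$ over all nodes gives
$$\sum_iD_i=\|y(0)\|^2-E\|y(b)\|^2.\tag{5}$$

*Removing the calls of node $i$.* Let $y^{(i)}$ be the run in which the calls placed by $i$ are omitted and all other calls are kept. A call common to both runs does not increase $\|y-y^{(i)}\|$. The $k$th call of $i$ increases it by at most $d_k$. Therefore
$$\|Q_ky^{(i)}(s_k-)\|\le\Sigma_k,\qquad \sup_{s\le b}\|y(s)-y^{(i)}(s)\|\le\Sigma_N.\tag{6}$$

*Bounding the accumulated difference.* By Cauchy–Schwarz and $\sum r^{-2}<2$, we have $\Sigma_k^2\le2\sum_{l\le k}(k-l+1)^2d_l^2$. Hence
$$\sum_{k\le N}\Sigma_k^2\le2\sum_{l\le N}(N-l+1)^3d_l^2 .$$
The clock restarts at $s_l$. Given the history up to and including that call, $N-l$ is stochastically at most $N_0$. It follows that
$$E\sum_{k\le N}\Sigma_k^2\le2\mu D_i.\tag{7}$$

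*Using independence.* The process $y^{(i)}$ is independent of the clock and the choices of node $i$. So
$$E\sum_{k\le N}\|Q_ky^{(i)}(s_k-)\|^2=\int_{(0,b]}E\|L_i^{1/2}y^{(i)}(s-)\|^2\,U_{A_i(0)}(ds).$$
By (1), the right side is at least $\frac14\int_\tau^bE\|L_i^{1/2}y^{(i)}(s)\|^2ds$. By (6) and (7), the left side is at most $2\mu D_i$. Since $L_i\preceq I$ and $b-\tau=1$,
$$\int_\tau^bE\|L_i^{1/2}y(s)\|^2ds\le2\cdot8\mu D_i+2E\Sigma_N^2\le20\mu D_i .$$

Now sum over $i$. For $s\le b$ we have $y(s)^TLy(s)\ge\gamma\|y(s)\|^2\ge\gamma\|y(b)\|^2$. With (5), this gives
$$\gamma E\|y(b)\|^2\le20\mu\big(\|y(0)\|^2-E\|y(b)\|^2\big),$$
which is the claim. ∎

To deduce (3), note that $\gamma/(20\mu)\le0.1$, so $\log(1+\gamma/(20\mu))\ge\gamma/(22\mu)$. The Markov property and Markov's inequality give
$$\Pr\big(\|y(kb)\|\ge\epsilon\|x(0)\|\big)\le\epsilon^{-2}e^{-k\gamma/(22\mu)} .$$
This is at most $\epsilon$ for $k=\lceil66\mu\gamma^{-1}\log\epsilon^{-1}\rceil$. Since $\gamma^{-1}\log\epsilon^{-1}\ge1/3$, the bound (3) holds with $C_F=69\mu(\tau+1)$.

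For Poisson clocks, $\frac{d}{dt}E\|y\|^2=-E\,y^TLy\le-\gamma E\|y\|^2$. This gives $C_F=3$, as in [BGPS05].

### B. Lower Bound

For Poisson clocks, $Ey(t)=e^{-tL}y(0)$, and it suffices to start from an eigenvector of $L$. For other clocks this formula fails. We study instead the Laplace transform of the mean evolution. Time reversal makes it a symmetric matrix. We show that this matrix stays positive definite as the transform parameter grows, and this limits the range in which the transform can converge. The combination of a resolvent, an energy estimate and a variance inequality is modeled on quantitative homogenization [GO11].

All matrices in this subsection act on $\mathbf 1^\perp$. Let $M(s,t)$ be the product of the updates in $(s,t]$, with later factors on the left. Write $E_a$ for expectation given $A(0)=a$, and set
$$\beta(t)=\sup_a\ \sup_{v\perp\mathbf 1,\ \|v\|=1}E_a\|M(0,t)v\| .$$
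The function $\beta$ is nonincreasing. By the Markov property, $\beta(s+t)\le\beta(s)\beta(t)$.

**Lemma 3:** Suppose that $0<z_0\le\alpha$, that $4\kappa^2z_0\le1$, and that $\int_0^\infty e^{z_0t}\beta(t)\,dt<\infty$. Then
$$\frac1{z_0}>\frac1{2\gamma}-4\kappa^2 .$$

*Proof:* Fix $z\in[0,z_0]$ and $f\perp\mathbf 1$. Put $S_a(t)=E_aM(0,t)$ and
$$w(a)=\int_0^\infty e^{zt}S_a(t)^Tf\,dt .$$
Since $\|S_a(t)\|\le\beta(t)$, the function $w$ is bounded.

From now on, $E$ refers to independent stationary clocks, with initial ages $A=A(0)$. Let $A^i$ be $A$ with its $i$th coordinate set to 0, and define $A^i(s)$ in the same way. Set
$$m=Ew(A),\qquad q=f+zm,\qquad V=E\|w(A)-m\|^2,$$
$$\mathcal D_i=E\|L_i^{1/2}w(A^i)\|^2,\qquad \mathcal D=\sum_i\mathcal D_i .$$

*Step 1: Balance relations.* We claim that
$$q=\sum_iL_i\,Ew(A^i),\qquad \mathcal D\le2zV+2\langle q,m\rangle.\tag{8}$$

By the Markov property at time $h>0$, we have $w(a)=E_a\xi_h$, where
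$$\xi_h=\int_0^he^{zt}M(0,t)^Tf\,dt+e^{zh}M(0,h)^Tw(A(h)).$$
We let $h\downarrow0$ with the network fixed. For each $a$, the probability of a tick in $(0,h]$ tends to 0. The identity $w(a)=E_a\xi_h$ therefore gives $w(a+h\mathbf 1)\to w(a)$. Thus, from any initial ages $a$, we have $w(A(h))\to w(a)$ in probability.

With stationary clocks, the ticks of node $i$ have intensity 1, and at such a tick the age vector has the law of $A^i$. Let $Q_s$ be the projection used at a tick $s$. For any continuous function $\Phi$, bounded convergence gives
$$E\sum_{\text{ticks }s\le h}\Phi\big(w(A(h)),Q_s\big)=h\sum_{i,j}P_{ij}\,E\,\Phi\big(w(A^i),Q_{ij}\big)+o(h).$$
In the same way, the expected number of ticks in $(0,h]$ that are followed by another tick within time $h$ is $o(h)$. Outcomes with two or more ticks therefore contribute $o(h)$.

A single tick maps $w$ to $w-Q_sw$ and reduces its squared norm by $\|Q_sw\|^2$. Also, $A(h)$ has the law of $A$, and the probability of any tick is at most $nh$. We obtain
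$$E\xi_h=m+h\Big(f+zm-\sum_iL_iEw(A^i)\Big)+o(h),$$
$$E\|\xi_h\|^2=E\|w(A)\|^2+h\Big(2zE\|w(A)\|^2+2\langle f,m\rangle-\mathcal D\Big)+o(h).$$
Now $E\xi_h=m$, and $E\|\xi_h\|^2\ge E\|w(A)\|^2$ by Jensen's inequality. Since $E\|w(A)\|^2=V+\|m\|^2$, both parts of (8) follow.

*Step 2: A variance bound.* We claim that
$$V\le\kappa^2\mathcal D.\tag{9}$$

Let $M^{(i)}$ be the product of updates with the calls placed by $i$ omitted. Almost surely no two ticks coincide. Telescoping $s\mapsto M(s,t)M^{(i)}(0,s)$ gives
$$M(0,t)=M^{(i)}(0,t)-\sum_{\text{ticks }s\le t\text{ of }i}M(s,t)\,Q_s\,M^{(i)}(0,s).$$
Let $A_{-i}$ denote the initial ages of the other nodes. Transpose this identity and apply the Markov property at each tick of $i$. The clock and choices of $i$ are independent of $M^{(i)}$ and of $A^i(\cdot)$, so
$$S_A(t)^T=E\big[M^{(i)}(0,t)^T\mid A_{-i}\big]-\int_{(0,t]}E\big[M^{(i)}(0,s)^TL_i\,S_{A^i(s)}(t-s)^T\mid A_{-i}\big]\,U_{A_i}(ds).$$

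The age $A_i$ enters only through $U_{A_i}$, whose mean is $\mathrm{Leb}$. Subtract the conditional mean given $A_{-i}$, apply the result to $e^{zt}f$, and integrate over $t$. This yields
$$w(A)-E[w(A)\mid A_{-i}]=-\int_0^\infty e^{zs}H_s\,(U_{A_i}-\mathrm{Leb})(ds),$$
where
$$H_s=E\big[M^{(i)}(0,s)^TL_i\,w(A^i(s))\mid A_{-i}\big].$$
Fubini's theorem applies by (2) and the hypothesis on $\beta$.

The matrix $M^{(i)}$ is a contraction, $L_i^2\preceq L_i$, and $A^i(s)$ has the law of $A^i$. Hence $E\|H_s\|^2\le\mathcal D_i$ for every $s$. The process $H$ is independent of $A_i$. Conditioning on $A_i$ and using Minkowski's inequality and (2), we get
$$E\big\|w(A)-E[w(A)\mid A_{-i}]\big\|^2\le\kappa^2\mathcal D_i .$$
The Efron–Stein inequality [BLM13, Theorem 3.1] states that the variance of a function of independent variables is at most the sum over $i$ of these left sides. This proves (9).

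*Step 3: Positivity.* Put $\theta=1-2\kappa^2z_0\ge1/2$. By (8), (9) and Cauchy–Schwarz,
$$\theta\,\mathcal D\le2\langle q,m\rangle,\qquad \langle q,v\rangle^2\le(v^TLv)\,\mathcal D\quad\text{for all }v.\tag{10}$$

We have $m=G_zf$, where
$$G_z=\int_0^\infty e^{zt}\,E\,M(0,t)^T\,dt .$$
Reversing time on $(0,t)$ preserves the law of the calls and transposes their product. Hence $G_z$ is symmetric. It is also continuous in $z\in[0,z_0]$, by dominated convergence.

If $m=0$, then (10) gives $\mathcal D=0$, then $q=0$, and so $f=0$. Thus $G_z$ is invertible for every $z\in[0,z_0]$. At $z=0$ we have $\langle f,G_0f\rangle=\langle q,m\rangle\ge0$, so $G_0$ is positive definite. No eigenvalue can cross zero as $z$ increases, so $G_{z_0}$ is positive definite.

Take $z=z_0$, and choose $f$ so that $m$ is a unit eigenvector of $L$ with eigenvalue $\gamma$. Then
$$\langle q,m\rangle=\langle f,G_{z_0}f\rangle+z_0>z_0 .$$
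On the other hand, (10) gives $\langle q,m\rangle^2\le\gamma\mathcal D\le(2\gamma/\theta)\langle q,m\rangle$. Therefore $z_0<2\gamma/\theta$, and
$$\frac1{2\gamma}<\frac1{z_0\theta}=\frac1{z_0}+\frac{2\kappa^2}{\theta}\le\frac1{z_0}+4\kappa^2 .\qquad∎$$

To deduce (4), set $B_F=8\kappa^2+1/\alpha$. We may assume $0.5/\gamma>B_F$. Define $z_0$ by
$$\frac1{z_0}=\frac1{2\gamma}-4\kappa^2 .$$
The first two hypotheses of Lemma 3 hold and its conclusion fails. Hence $\int e^{z_0t}\beta(t)dt=\infty$. If $\beta(t_0)<e^{-z_0t_0}$ for some $t_0>0$, submultiplicativity would make this integral finite. So
$$\beta(t)\ge e^{-z_0t}\quad\text{for all }t\ge0.$$

Let $t<z_0^{-1}\log(1/(2\epsilon))$. Then some initial state with $\|x(0)\|=1$ has $E\|y(t)\|>2\epsilon$. Since $\|y(t)\|\le1$,
$$\Pr(\|y(t)\|\ge\epsilon)\ge E\|y(t)\|-\epsilon>\epsilon.\tag{11}$$
The error is nonincreasing, so $T_F(\epsilon,P)\ge t$. This proves (4). For Poisson clocks, $\kappa=0$ and $\alpha$ is arbitrary, so $B_F=0$ is allowed. The proof of Theorem 2 is complete. ∎

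## III. OPTIMALITY

### A. Necessity of Regularity

*Proof of Theorem 3:* We treat the two conditions of Definition 2 in turn.

*Unbounded mean residual life.* Take $n=2$ and $P_{12}=P_{22}=1$, so that $\gamma=1$. From $x(0)=(1,-1)$, nothing changes until node 1 ticks. If $T_F(\epsilon,P)<u<\infty$, then $\Pr(R_a>u)\le\epsilon$ for every age $a$. Iterating gives $ER_a\le u/(1-\epsilon)$ for every $a$, a contradiction. So $T_F(\epsilon,P)=\infty$.

*A law that is not spread out.* Fix $t>0$. The measure $\sum_kF^{*k}$ is carried by a Borel set $Z$ of Lebesgue measure zero. A clock of age $a$ is a clock started at time $-a$ and conditioned on an event of positive probability. Hence $U_a$ is carried by $Z-a$. By Fubini's theorem,
$$\int_0^1U_0\big((Z-a)\cap(0,t]\big)\,da=0 .$$
Every $a\in[0,1)$ is an age, because $EX=1$. So there is an age $a$ for which $U_0$ and $U_a$ are mutually singular on $(0,t]$. Given $\delta>0$, we can then choose a finite union of intervals $J\subset(0,t]$ with
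$$U_0\big((0,t]\setminus J\big)+U_a(J)<\delta .$$

Consider a star with $2k$ leaves in which every node always calls the hub. Here $L$ is half the Laplacian of the star, so $\gamma=1/2$. The hub starts with value 0. A first group of $k$ leaves has value $1$ and age 0. A second group of $k$ leaves has value $-1$ and age $a$.

Call a tick *misplaced* if it belongs to the first group and lies outside $J$, or belongs to the second group and lies in $J$. The expected number of misplaced ticks in $(0,t]$ is less than $\delta k$.

List the ticks of the leaves in $(0,t]$ in processing order. Divide the list into maximal runs belonging to one group, and let $Y$ be the number of runs. When a new run starts, either one of the two adjacent ticks is misplaced, or exactly one of them lies in $J$. Therefore
$$EY\le c_J+2\delta k,$$
where $c_J$ depends only on $J$.

During a run, the sum of the values of the active group and the hub is conserved. The hub's value stays in $[-1,1]$, so the sum over the active group changes by at most 2. At time $t$, the two group sums thus differ by at least $2k-2Y$. Since $x_{\rm ave}=0$, Cauchy–Schwarz gives
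$$\frac{\|y(t)\|}{\|x(0)\|}\ge1-\frac Yk .$$
For small $\delta$ and large $k$, Markov's inequality shows that this ratio is at least $\epsilon$ with probability greater than $\epsilon$. Hence $T_F(\epsilon,P)\ge t$, and $t$ was arbitrary. ∎

### B. Optimality of the Constant 0.5

With nearly periodic clocks, adjacent links of a path almost always take turns. We show that this doubles the rate of the slow modes. It is the same factor of two by which Gauss–Seidel iteration beats Jacobi iteration for tridiagonal systems [You54].

*Proof of Theorem 4:* Let $\sigma\le1/2$ and $\|x(0)\|=1$. The letter $C$ denotes absolute constants. All estimates are uniform in the initial state.

The nonzero eigenvalues of $L$ are $\gamma_k=1-\cos(\pi k/n)$ for $1\le k<n$. They satisfy $\gamma_1=\gamma$ and $(4/\pi^2)k^2\gamma\le\gamma_k\le k^2\gamma$. Let $c_k$ be the coefficient of $y$ along the unit eigenvector with entries $\sqrt{2/n}\cos(\pi k(j-\frac12)/n)$. Put $g_j=y_j-y_{j+1}$ for $1\le j<n$, and $\psi_k(j)=\sin(\pi kj/n)$. Summation by parts gives
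$$\langle\psi_k,g\rangle=\sqrt{n\gamma_k}\,c_k,\qquad\|g\|^2=2\sum_k\gamma_kc_k^2.\tag{12}$$

*Step 1: Energy.* A tick of $j<n$ reduces $\|y\|^2$ by $g_j^2/2$. It adds $g_j/2$ to each of $g_{j-1}$ and $g_{j+1}$, when these exist, and resets $g_j$ to 0.

Each clock ticks between one and four times in $(s,s+2]$. So $g_j(s)$ equals the gradient found at the next tick of $j$, minus half the gradients found at no more than eight ticks of its neighbors. Hence $\|g(s)\|^2\le C(\|y(s)\|^2-\|y(s+2)\|^2)$. Integrating, we have almost surely
$$\int_0^\infty\|g(s)\|^2ds\le C.\tag{13}$$

*Step 2: A walk that carries the gradient.* Condition on the ticks. Start a walker at site $j$ at time $s$. At each tick of the site it occupies, it moves left or right with equal probability. It stops on reaching 0 or $n$. By the update rule above, $g$ evolves by the transition probabilities of this walk.

Write $\mathbf E_j$ for expectation over the walk, and $X_r$ for its position after $r$ steps. Fix an integer $\ell\ge1$, and let $\nu$ be the number of steps in $(s,s+\ell]$. This is a stopping time for $(X_r)$.

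In a half-open interval of length $1/2$, each site ticks at most once. Once the walker reverses direction within such an interval, it makes no further step in that interval. Its number of steps there has a geometric tail, and so
$$\mathbf E_j\nu^2\le C\ell^2.\tag{14}$$

Fix $k$, and define
$$\zeta_j(s)=\frac1\ell\,\mathbf E_j\sum_{0\le r<\nu}\psi_k(X_r)-2\psi_k(j).$$
The function $\psi_k$ vanishes at 0 and $n$, and one step multiplies its mean by $1-\gamma_k$. Optional stopping and (12) give
$$\frac{c_k(s+\ell)-c_k(s)}{\ell}=-2\gamma_kc_k(s)-\sqrt{\gamma_k/n}\;\langle\zeta(s),g(s)\rangle.\tag{15}$$
The same calculation over a shorter interval, with (14) and $\|g\|\le2$, gives
$$|c_k(s+u)-c_k(s)|\le C\ell\sqrt{\gamma_k}\qquad(0\le u\le\ell).\tag{16}$$
Since $\psi_k$ changes by at most $\pi k/n$ in one step, we also have
$$|\zeta_j(s)|\le\big|\ell^{-1}\mathbf E_j\nu-2\big|+Ck\ell/n.\tag{17}$$

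*Step 3: The walker makes about two steps per unit time.* First consider sites indexed by $\mathbb Z$, with clocks of period exactly 1 and distinct phases. The bound (14) holds here too. After a step from $i$ to $i+1$, the walker waits a fixed time $\varphi_i\in(0,1)$. After a step from $i+1$ to $i$, it waits $1-\varphi_i$.

Choose $\Psi$ with $\Psi(i+1)-\Psi(i)=\varphi_i-1/2$. The time from the first step to step $\nu+1$ is $\nu/2+\Psi(X_\nu)-\Psi(X_0)$, and it differs from $\ell$ by at most 1. Therefore
$$|\nu-2\ell|\le2+|X_\nu-X_0| .$$
Wald's identity gives $\mathbf E_j(X_\nu-X_0)^2=\mathbf E_j\nu\le C\ell$. So $|\ell^{-1}\mathbf E_j\nu-2|\le C/\sqrt\ell$ for periodic clocks.

We transfer this bound to jittered clocks, for sites $j$ at distance more than $\ell^2$ from both ends. By (14), $\mathbf E_j\nu$ is within $C$ of $\mathbf E_j\min(\nu,\ell^2)$. The latter depends only on the order of the ticks in $(s,s+\ell]$ at sites within distance $\ell^2$ of $j$. There are finitely many such orders.

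For stationary clocks, the law of this order converges as $\sigma\to0$ to its law for periodic clocks with independent uniform phases. Indeed, the tick times converge in law, and in the limit there are almost surely no ties and no ticks at the endpoints. We can thus choose $\sigma=\sigma(\ell)$ so that, for stationary clocks,
$$E\big(\ell^{-1}\mathbf E_j\nu-2\big)^2\le C/\ell.\tag{18}$$

For a clock of initial age $a$, the age at time $s\ge2$ has law $\bar F(u)\,U_a(s-du)$. By (2), this is within $\kappa e^{-\alpha(s-2)}$ of the stationary law in total variation. So (18) holds, with a larger $C$, for all initial ages and all $s\ge s_0(\ell)$.

Put $t^*=(0.5+\eta)\gamma^{-1}\log\epsilon^{-1}$, which tends to infinity with $n$. For large $n$, (14) and (17) give $|\zeta_j(s)|\le C$ at all sites and times. The sites near the ends and the times before $s_0$ are therefore negligible, and
$$\limsup_{n\to\infty}\frac1{nt^*}\,E\int_0^{t^*}\|\zeta(s)\|^2ds\le\frac C\ell.\tag{19}$$

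*Step 4: Decay of the error.* Let
$$\Delta_k=\sup_{s\le t^*}\big|c_k(s)-e^{-2\gamma_ks}c_k(0)\big| .$$
The left side of (15) is the derivative of $\ell^{-1}\int_s^{s+\ell}c_k$. By (16), this average is within $C\ell\sqrt{\gamma_k}$ of $c_k(s)$. Variation of constants gives
$$\Delta_k\le C\ell\sqrt{\gamma_k}+\sqrt{\gamma_k/n}\int_0^{t^*}\|\zeta(s)\|\,\|g(s)\|\,ds .$$
By Cauchy–Schwarz, (13) and (19),
$$\limsup_{n\to\infty}E\Delta_k\le Ck\sqrt{\gamma t^*/\ell},\tag{20}$$
where $\gamma t^*$ depends only on $\epsilon$ and $\eta$.

Let $t'=(0.5+\eta/2)\gamma^{-1}\log\epsilon^{-1}$, so that $e^{-2\gamma t'}=\epsilon^{1+\eta}$. By (13), some $s\in[t',t^*]$ has $\|g(s)\|^2\le C\gamma/(\eta\log\epsilon^{-1})$. At that time, (12) bounds the modes above any fixed $K$. Hence
$$\|y(t^*)\|\le\|y(s)\|\le\epsilon^{1+\eta}+\frac{C}{K\sqrt{\eta\log\epsilon^{-1}}}+\sum_{k\le K}\Delta_k .$$

Put $\delta=(\epsilon-\epsilon^{1+\eta})/2$. Choose $K$ so that the middle term is less than $\delta$. By (20), we can then choose $\ell$, and with it $\sigma$, so that $E\sum_{k\le K}\Delta_k\le\epsilon\delta$ for all large $n$. Markov's inequality gives $\Pr(\|y(t^*)\|\ge\epsilon)\le\epsilon$. ∎

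## IV. APPLICATIONS

To compare algorithms on arbitrary networks, we need a lower bound that is useful when $\gamma$ is not small. The next lemma adapts the entropy arguments of [CDSZ22] and [MSW22].

**Lemma 4:** For every $F$, $P$ and $\epsilon$,
$$T_F(\epsilon,P)\ge\log_2\frac1{2\epsilon+n^{-1/2}} .$$

*Proof:* Use stationary clocks, and let $M$ be the product of the updates in $(0,t]$, acting on $\mathbb R^n$. Place a token at each node. At each call between distinct nodes, swap their tokens with probability $1/2$. Given the calls, $Me_i$ is the law of the final position of token $i$.

If this token takes part in $K_i$ calls, its trajectory has conditional probability $2^{-K_i}$. Hence $\|Me_i\|^2\ge E[2^{-K_i}\mid\text{calls}]$. Each call involves two tokens, so $\sum_iEK_i\le2nt$. By Jensen's inequality,
$$\frac1n\sum_iE\|Me_i\|\ge\frac1n\sum_iE\,2^{-K_i/2}\ge2^{-t}.$$
So for some $i$ and some initial ages, $x(0)=e_i$ gives $E\|y(t)\|\ge2^{-t}-n^{-1/2}$. Now argue as in (11). ∎

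**Corollary 1:** Let $F$ be regular and $\epsilon\le1/4$. If $4B_F\gamma\le1$ or $\epsilon\ge n^{-1/2}$, then
$$T_F(\epsilon,P)=\Theta\big(\gamma^{-1}\log\epsilon^{-1}\big),$$
with constants depending only on $F$. For fixed $r>0$ and large $n$, every $P$ satisfies $T_F(n^{-r},P)=\Theta(\gamma^{-1}\log n)$, with constants depending only on $F$ and $r$.

*Proof:* The upper bounds follow from (3). If $4B_F\gamma\le1$, then (4) gives $T_F\ge\frac18\gamma^{-1}\log\epsilon^{-1}$. Otherwise $\gamma^{-1}<4B_F$, and for $\epsilon\ge n^{-1/2}$ Lemma 4 gives $T_F\ge\log_2(1/(3\epsilon))$, which suffices. The last statement follows because $T_F$ is nonincreasing in $\epsilon$. ∎

**Implications.** Fix a regular law and the accuracy $\epsilon=n^{-r}$. The semidefinite program of [BGPS05] maximizes $\gamma$ over the matrices $P$ allowed by a graph. By Corollary 1, its solution is within a constant factor of the fastest choice of $P$ for these clocks as well. One design therefore serves all regular clock laws.

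At the same accuracy, every order estimate of the Poisson averaging time carries over to regular clocks. This includes geometric random graphs, and also preferential attachment graphs, whose degrees are unbounded.

Finally, Poisson clocks satisfy $Ey(t)=e^{-tL}y(0)$, so by (11) they need time at least $\gamma^{-1}\log(1/(2\epsilon))$. For small $\epsilon$, Theorem 4 shows that slightly jittered periodic clocks are nearly twice as fast on a long path. By (4), no regular law improves on their constant as the path grows.

## V. CONCLUSION

For independent renewal clocks with worst-case initial ages, the spectral upper bound for gossip holds on all networks exactly when the inter-tick law is spread out and has bounded mean residual life. For these laws the spectral lower bound also holds, in the form (4), and its leading constant $0.5$ is optimal.

Three questions remain open here: the best dependence of $C_F$ on $F$, the corresponding characterization for clocks started in equilibrium, and the lower bound when $\gamma$ is of order one and $\epsilon$ is smaller than every power of $1/n$.
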